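\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Datasets Must Be Merged?\\ Limits of Robust Ridge Regression from Partial Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many narrow datasets are merged, most pairs of features are never recorded together. The RIFLE framework of Baharlouei et al.\ can still fit a ridge regression, by guarding against every positive semidefinite (PSD) moment matrix consistent with the data. We determine how few datasets it needs and show that no method needs substantially fewer. Suppose that the $d$ features and the target have second moments at most one, the ridge penalty is $\gamma d$ with $\gamma\le1$, and each dataset reveals the joint law of the target and at most $k$ features. The feature sets are fixed, and a linear predictor with excess ridge risk $\epsilon\le2^{-10}$ is required for every distribution. Let $R=\log_2(1/(\gamma\sqrt\epsilon))$. For $2^{cR^3}\le k\le2^{-R}d$, with $c$ an absolute constant, every method needs more than $(R-4)d/k$ datasets, and RIFLE succeeds with $(R+5)d/k$ datasets arranged as a high-dimensional expander. In comparison, observing every pair takes at least $(d/k)^2$ datasets. For $\gamma\le1/20$, RIFLE without its PSD constraint needs more than $\gamma^2(d/k)^2/4$. The underlying result is an asymptotically exact bound for PSD completion with no rank assumption. If each index lies in at most $r\ge3$ observed principal submatrices of size $o(d)$, the smallest achievable worst-case spectral distance between two completions with diagonal at most one is $(2^{1-r}+o(1))d$. We also find the corresponding limit when the observed entries are known only up to confidence intervals.
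\end{abstract}

\section{Introduction}
Medical studies and surveys usually record a small part of the variables that bear on an outcome. Pooling several of them gives access to all the variables, but the pooled table has large missing blocks. The same pattern is created on purpose in split questionnaire surveys \citep{raghunathan1995}. If two features never occur in the same dataset, additional rows provide no direct estimate of their correlation. It is therefore natural to ask how many datasets must be pooled, and how they should overlap, before a linear predictor on all the features can be learned.

One approach is to require that every pair of features be observed together. This is the setting of the performance guarantee of \citet[Theorem~2]{rifle} and of the supervised minimax rates of \citet{risebrow2026}. With $d$ features and at most $k$ per dataset, it takes at least $(d/k)^2$ datasets. A second approach assumes a structure, such as low rank, that determines the unobserved correlations \citep{bishop2014}.

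A third approach assumes no such structure and uses only the fact that a moment matrix is positive semidefinite (PSD). This restricts the unobserved entries, as is well known in statistical matching \citep{kiesl2006,ahfock2016}. RIFLE \citep{rifle}, which is motivated by merged datasets, turns the restriction into a predictor. It minimizes the worst ridge loss over all PSD matrices that lie in entrywise confidence intervals. Its authors remove the PSD constraint in their gradient implementation and report little change in their experiments.

The strongest earlier results we know for the third approach come from deterministic matrix completion and sparsification. The entries on an expander graph of degree $O(\eta^{-2})$ determine a bounded PSD matrix up to spectral error $\eta d$, and this number of entries is optimal for sparsifiers \citep{bhattacharjee2024}. Applied to blocks of $k/2$ features, this gives $O(\eta^{-2}d/k)$ datasets. In this paper, we show that when one counts datasets and $k$ is large, the factor $\eta^{-2}$ can be replaced by $\log_2(1/\eta)+O(1)$, and that this is optimal. Appendix~\ref{app:related} reviews the earlier work and the techniques that we borrow.

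\medskip
\noindent\textbf{Contributions:} We consider variables with second moments at most one, a ridge penalty $\gamma d$ with $\gamma\le1$, and a target excess risk $\epsilon\le2^{-10}$. The feature sets are fixed, and the guarantee must hold for every distribution. Write $R=\log_2(1/(\gamma\sqrt\epsilon))$.
\begin{enumerate}
\item For $k\le2^{-R}d$, every method that outputs a linear predictor needs more than $(R-4)d/k$ datasets, even if each has unlimited rows. For $2^{cR^3}\le k\le d$, we construct at most $(R+5)d/k$ datasets from whose exact second moments RIFLE succeeds (Theorem~\ref{thm:count}). The average number of times a feature must be measured is thus determined up to an additive constant.

\item We show that two ingredients of this result are necessary (Theorem~\ref{thm:necessary}). If no two features share more than one dataset and $k\le2^{-R}d$, the factor $R$ becomes at least $2^{R-5}$. If the PSD constraint is removed and $\gamma\le1/20$, RIFLE needs more than $\gamma^2(d/k)^2/4$ datasets.

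\item Suppose that each feature is in at most $r$ datasets of size $o(d)$ and that moments are known within intervals of length $\rho$. We show that the best achievable uncertainty about the moment matrix is asymptotically the value of a linear program (Theorem~\ref{thm:ambiguity}). This value is $2^{1-r}$ at $\rho=0$. As $\rho\to0$, it is $O(\rho)$ if and only if $r=\Omega(\log^2(1/\rho))$ (Theorem~\ref{thm:lp}). On our designs, RIFLE attains the resulting excess risk up to an absolute constant (Corollary~\ref{cor:box}).
\end{enumerate}

\section{Robust Inference from Merged Datasets}\label{sec:framework}
Let $\cP$ be the set of distributions of $(x,y)\in\mathbb R^d\times\mathbb R$ with $\E y^2\le1$ and $\E x_i^2\le1$ for all $i$. For $P\in\cP$, write $C=\E[xx^T]$ and $b=\E[xy]$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The ridge risk and the excess risk are
\[
L_P(\theta)=\E(y-\theta^Tx)^2+\lambda\|\theta\|^2,\qquad
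\cE_P(\theta)=L_P(\theta)-\min L_P=(\theta-\theta_P)^T(C+\lambda I)(\theta-\theta_P),
\]
where $\theta_P=(C+\lambda I)^{-1}b$. We set $\lambda=\gamma d$ with $0<\gamma\le1$. Equivalently, $\gamma$ is the penalty for the normalized features $x/\sqrt d$, whose mean squared norm is at most one.

A \emph{design} $\cD$ is a list of sets $S_1,\dots,S_m$ that cover $[d]=\{1,\dots,d\}$. Dataset $l$ records $(x_{S_l},y)$. The \emph{width} of the design is $\max_l|S_l|$, and its \emph{replication} is the largest number of datasets that contain one feature. We write $i\sim j$ if some dataset contains both $i$ and $j$. In particular, $i\sim i$.

A \emph{method} is a possibly randomized rule that outputs a vector $\theta$. We consider two kinds of input.
\begin{itemize}
\item \emph{Exact marginals} are the laws of $(x_{S_l},y)$ for all $l$. A lower bound for this input applies at every sample size, and it covers imputation and the use of higher moments.
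\item A \emph{$\rho$-box}, for $0\le\rho\le1$, consists of closed subintervals of $[-1,1]$ of length at most $\rho$ that contain each $b_i$ and each $C_{ij}$ with $i\sim j$. For $i\not\sim j$, we use the interval $[-1,1]$. A $0$-box can be computed from the exact marginals.
\end{itemize}
Given a box $\mathcal B$, RIFLE for ridge regression \citep[Section~3]{rifle} returns the solution $\tilde\theta$ of
\begin{equation}\label{eq:rifle}
\min_\theta\ \max_{(C',b')\in\mathcal B,\ C'\succeq0}\quad \theta^TC'\theta-2b'^T\theta+\lambda\|\theta\|^2 .
\end{equation}
Its accuracy depends on how far apart two feasible matrices can be. Define the \emph{ambiguity} of a design by
\[
\omega(\cD,\rho)=\frac1d\max\Big\{\|C-C'\|:\ C,C'\succeq0,\ \ C_{ii},C'_{ii}\le1\ \ \forall i,\ \ |C_{ij}-C'_{ij}|\le\rho\ \ \forall i\sim j\Big\}.
\]

\begin{lemma}\label{lem:rifle}
For every $P\in\cP$ and every $\rho$-box for $P$,
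\[
\cE_P(\tilde\theta)\le\min\big\{1,\ (\omega(\cD,\rho)+\rho)^2/\gamma^2\big\}.
\]
\end{lemma}
All proofs are given in Appendix~\ref{app:proofs}.

\section{The Number of Datasets Needed for Ridge Regression}\label{sec:count}
In this section, $0<\epsilon\le2^{-10}$ and
\[
R=\log_2\frac{1}{\gamma\sqrt\epsilon}.
\]
We call a design \emph{insufficient} if, for every method that receives its exact marginals, some Gaussian $P\in\cP$ gives expected excess risk greater than $\epsilon$.

\subsection{Matching Lower and Upper Bounds}
\begin{theorem}\label{thm:count}
There is an absolute constant $c$ such that the following hold.

\textbf{(a) Lower bound:} If $k\le2^{-R}d$, every design of width at most $k$ with $m\le(R-4)d/k$ is insufficient.

\textbf{(b) Upper bound:} If $2^{cR^3}\le k\le d$, there is a design of width at most $k$ with $m\le(R+5)d/k$ on which RIFLE, given the $0$-box, has $\cE_P(\tilde\theta)\le\epsilon$ for every $P\in\cP$.
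\end{theorem}

The lower bound uses one independent latent factor for each set of datasets. The factor acts on the features that belong to all datasets in the set. One distribution uses the sets of even size, and the other uses the sets of odd size. A nonempty set has equally many even and odd subsets, so the two distributions agree on every observed pair. However, the empty set is even, and its factor acts on all $d$ features. Hence one distribution has a global factor that no dataset can detect, and this factor changes the optimal predictor.

\subsection{The Role of Repeated Overlaps and of the PSD Constraint}
A natural way to choose a design is to avoid measuring any pair twice, so that as many pairs as possible are observed. The next theorem shows that this is exponentially worse in $R$. It also shows that Theorem~\ref{thm:count}(b) needs both a lower bound on $k$ and the PSD constraint.

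\begin{theorem}\label{thm:necessary}
Consider a design with $m$ datasets and width at most $k$.

\textbf{(a)} If $k\le2^{-R}d$, no two features share more than one dataset, and $m\le2^{R-5}d/k$, then the design is insufficient.

\textbf{(b)} If $k\le2^{-R}d$ and $m\le2^{R-5}d/k^2$, then the design is insufficient.

\textbf{(c)} Let $\gamma\le1/20$ and $m\le\gamma^2(d/k)^2/4$. Let $y\sim N(0,1)$ and $z\sim N(0,I)$ be independent, and let $x=\sqrt\gamma\,y\one+\sqrt{1-\gamma}\,z$. Given the $0$-box, every solution of Problem~\eqref{eq:rifle} with the constraint $C'\succeq0$ removed has excess risk at least $1/5$.
\end{theorem}

Part (c) concerns designs in which most pairs are never observed, so it does not conflict with the experiments of \citet{rifle}. On such designs, the PSD constraint reduces the required number of datasets from quadratic to linear in $d/k$.

\section{Optimal Designs for Inference from Confidence Intervals}\label{sec:intervals}
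We now fix the replication $r$ and allow intervals of positive length. The upper bound of Theorem~\ref{thm:count} follows from the case $\rho=0$.

\subsection{The Smallest Achievable Ambiguity}
Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Consider the following linear program, with one variable $\beta_U$ for each $U\subseteq[r]$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\omega_r(\rho)=\max_\beta\quad&\beta_\emptyset\\
\text{s.t.}\quad&\Big|\sum_{U\subseteq T}\beta_U\Big|\le\rho\quad\text{for all nonempty }T\subseteq[r],\\
&\sum_U(\beta_U)_+\le1,\qquad\sum_U(\beta_U)_-\le1.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:ambiguity}
Let $r\ge3$. There is an absolute constant $c_1$ such that the following hold.

\textbf{(a)} Every design of replication at most $r$ and width at most $k$ satisfies $\omega(\cD,\rho)\ge\omega_r(\rho)-k/d$ for all $\rho\in[0,1]$.

\textbf{(b)} For every $d$ and every $\xi\in(0,1]$, Algorithm~\ref{alg:design} returns a design of replication at most $r$ and width at most $(2^r/\xi)^{c_1r^2}$ such that $\omega(\cD,\rho)\le(1+\xi)\,\omega_r(\rho)$ for all $\rho\in[0,1]$.
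\end{theorem}

The width in part (b) does not depend on $d$. Thus, as $d\to\infty$, datasets of bounded width come arbitrarily close to the best that datasets of width $o(d)$ can achieve. The next theorem evaluates this limit.

\begin{theorem}\label{thm:lp}
We have $\omega_r(0)=2^{1-r}$ and $\max\{\rho,2^{1-r}\}\le\omega_r(\rho)\le1$. For $0<\rho\le1$ and $\ell=\ln(1/\rho)$,
\[
\omega_r(\rho)\le4\rho\exp\Big(\frac{2\ell^2}{r}\Big),
\qquad\text{and, if }\ell\le r,\qquad
\omega_r(\rho)\ge\rho\exp\Big(\frac{\ell^2}{16r}-1\Big).
\]
Consequently, along any sequence with $\rho\to0$, the ratio $\omega_r(\rho)/\rho$ stays bounded if and only if $r=\Omega(\ell^2)$.
\end{theorem}

There are therefore two thresholds. With exact moments, ambiguity $\eta$ requires replication about $\log_2(1/\eta)$. With intervals of length $\eta$, ambiguity $O(\eta)$ requires replication of order $\log^2(1/\eta)$.

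\subsection{Performance Guarantees for RIFLE}
\begin{corollary}\label{cor:box}
Let $r\ge3$, $\rho\in[0,1]$, and $\psi=\min\{1,\omega_r(\rho)/\gamma\}$.

\textbf{(a)} Fix a design of replication at most $r$ and width at most $\psi\lambda/3$. For every method that receives only a $\rho$-box, there are $P\in\cP$ and a $\rho$-box for $P$ on which its expected excess risk is at least $\psi^2/1000$.

\textbf{(b)} On the design of Theorem~\ref{thm:ambiguity}(b) with $\xi=1$, RIFLE has excess risk at most $9\psi^2$ for every $P\in\cP$ and every $\rho$-box for $P$.
\end{corollary}

\begin{remark}
Suppose that all variables lie in $[-1,1]$ and each dataset has $n\ge8\ln(4d^2/\alpha)$ i.i.d.\ rows. By Hoeffding's inequality and a union bound, intervals of length $\rho=\sqrt{8\ln(4d^2/\alpha)/n}$ centered at the empirical moments give a $\rho$-box with probability at least $1-\alpha$. If $r\ge\max\{3,(\ln n)^2/4\}$, then $r\ge\ell^2$. On the design of Corollary~\ref{cor:box}(b), RIFLE then has excess risk $O(\log(2d/\alpha)/(\gamma^2n))$. Lemma~\ref{lem:rifle} gives the same order when every pair is observed.
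\end{remark}

\subsection{Constructing the Designs}
Suppose that for each $T\subseteq[r]$ we have a partition $\pi_T$ of the features. Let $E_T$ be the orthogonal projection that averages a vector over each cell of $\pi_T$. We call the family a \emph{$\zeta$-product system} if $\pi_\emptyset$ has one cell, $\pi_T$ refines $\pi_{\{a\}}$ whenever $a\in T$, and
\[
\|E_TE_{T'}-E_{T\cap T'}\|\le\zeta\qquad\text{for all }T,T'\subseteq[r].
\]
Its design consists of the cells of $\pi_{\{1\}},\dots,\pi_{\{r\}}$ and has replication $r$.

\begin{lemma}\label{lem:product}
The design of a $\zeta$-product system satisfies $\omega(\cD,\rho)\le(1+2\cdot9^r\zeta)\,\omega_r(\rho)$.
\end{lemma}

The simplest example indexes the features by a grid $[q]^r$ and lets $\pi_T$ group them by their coordinates in $T$. This is a $0$-product system with $rq$ datasets of width $d/q$. At most a fraction $r/q$ of the pairs is observed, and the ambiguity at $\rho=0$ is at most $2^{1-r}$ for every $q$.

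To make the width independent of $d$, we use a variant of the coset complexes of \citet{kaufman2018}. Let $p$ be a prime, and let $e_{i,j}$ denote the $r\times r$ matrix units, with indices taken modulo $r$. Over the ring $\F_p[t]/(t^s)$, define the matrix groups
\begin{equation}\label{eq:groups}
X_a=\{I+\alpha t\,e_{a,a+1}:\alpha\in\F_p\},\qquad K_V=\langle X_a:a\in V\rangle\ \ (V\subseteq[r]),\qquad G_s=K_{[r]}.
\end{equation}

\begin{lemma}\label{lem:group}
Let $r\ge3$, $s\ge3$, and $p\ge4r^2$. Let $\pi_T$ be the partition of $G_s$ into left cosets of $K_{[r]\setminus T}$. This is a $(24r^2/\sqrt p)$-product system, and its design has width at most $p^{r(r-1)/2}$. Moreover, $|G_3|\le p^{2r^2}$, $|G_s|\le|G_{s+1}|\le p^{r^2}|G_s|$, and $|G_s|\to\infty$.
\end{lemma}

\begin{algorithm}[h]
\caption{A Design with Near-Optimal Ambiguity}\label{alg:design}
\begin{algorithmic}[1]
\State \textbf{Input}: $d$, $r\ge3$, $\xi\in(0,1]$.
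\State Let $p$ be the smallest prime with $\sqrt p\ge144\cdot9^rr^2/\xi$.
\State If $|G_3|>\xi d/3$, \textbf{return} the single dataset $[d]$.
\State Let $s$ be the largest integer with $|G_s|\le\xi d/3$, and set $N=\lceil d/|G_s|\rceil$.
\State Assign the $d$ features to distinct elements of $G_s\times[N]$.
\State \textbf{return} for each $a\in[r]$ and each left coset $A$ of $K_{[r]\setminus\{a\}}$, the set of features assigned to $A\times[N]$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Limitations and Future Directions:} Our lower bounds concern linear predictors and the penalized risk. The bounds for general methods let the distribution depend on the design, as is appropriate when existing studies group related variables. They do not cover guarantees that hold only on average over a design drawn after the distribution is fixed. Corollary~\ref{cor:box}(a) concerns methods that see only intervals and is not a sample complexity bound for arbitrary estimators. Finally, the width $2^{cR^3}$ is too large for practical use. By Theorem~\ref{thm:necessary}(b), a width of at least $2^{R-5}/(R+5)$ is necessary for $(R+5)d/k$ datasets to suffice when $k\le2^{-R}d$. We do not know whether $2^{O(R)}$ is enough.

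\medskip
\noindent\textbf{Conclusion:} For fixed designs with $2^{cR^3}\le k\le2^{-R}d$ and exact marginals, ridge regression requires $(R+O(1))d/k$ merged datasets. RIFLE attains this number using only second moments and positive semidefiniteness. Any other method can save at most a constant number of measurements per feature.

\appendix
\section{A Review of Related Results and Techniques}\label{app:related}
\citet{heiman2014} and \citet{lee2013} bound the error of deterministic matrix completion by how well a matrix supported on the observed entries approximates the all-ones matrix. \citet{bhattacharjee2024} obtain spectral-norm bounds of this kind for bounded PSD matrices, and the Schur product step in our Lemma~\ref{lem:product} is the argument of their Theorem~2. Their optimality results count individual entries. We count principal submatrices, which is why our logarithmic bound is consistent with their polynomial lower bound.

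The split into even and odd subsets is the one used in the visual secret sharing scheme of \citet{naor1994}, whose contrast is also $2^{1-r}$. Problem~\eqref{eq:lp} asks for a polynomial with small coefficients that approximates the NOR function. The scale in Theorem~\ref{thm:lp} is familiar from approximate inclusion-exclusion and quantum complexity \citep{kahn1996,buhrman1999,razborov2003}, and bounding such a program by complex analysis follows \citet{moitra2013}. We include a direct proof for our normalization. What is new here is that this program gives the optimal ambiguity of merged datasets, and through it the optimal regression error.

The groups in~\eqref{eq:groups} are a simplified form of those of \citet{kaufman2018}; see also \citet{harsha2019}. Deriving a spectral gap from the angles between pairs of fixed subspaces is due to \citet{dymara2002}, \citet{ershov2010}, and \citet{kassabov2011}. The operators $D_U$ below form an approximate Efron--Stein decomposition, as developed for high-dimensional expanders by \citet{gur2022}; see also \citet{bafna2022}. We prove the versions that we need.

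\section{Proofs of the Lemmas and Theorems}\label{app:proofs}
We begin with two lemmas used in the lower bounds.

\begin{lemma}\label{lem:local}
Let $\Gamma=\sum_lv_lv_l^T$, where each $v_l$ has at most $k$ nonzero entries. If $\Gamma_{ii}\le1$ for all $i$, then $\|\Gamma\|\le k$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $z^T\Gamma z=\sum_l(v_l^Tz)^2\le k\sum_l\sum_iv_l(i)^2z_i^2=k\sum_i\Gamma_{ii}z_i^2\le k\|z\|^2$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $u\in[0,1]^d$ have mean entry $\bar u$. Let $\Gamma^+,\Gamma^-$ be PSD matrices with diagonal entries at most one, such that $\Gamma^+\succeq uu^T$ and $\|\Gamma^-\|\le k$. Suppose that $3k\le h\le\min\{\lambda,\bar u^2d\}$. Then there are centered Gaussian laws $P^+,P^-\in\cP$ with $\E y^2=1$, the same vector $b$, and $C^+-C^-=(\Gamma^+-\Gamma^-)/2$, such that
\[
\frac{\cE_{P^+}(\theta)+\cE_{P^-}(\theta)}2\ge\frac1{1000}\Big(\frac h\lambda\Big)^2\qquad\text{for every }\theta.
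\]
\end{lemma}
\begin{proof}
Set $w=\sqrt\gamma\,\one$ if $\|u\|^2\le\lambda$, and $w=\sqrt\lambda\,u/\|u\|$ otherwise. In both cases $\|w\|^2=\lambda$ and $\max_i|w_i|\le1$. Also,
\begin{equation}\label{eq:align}
\frac{(u^Tw)^2}{2\lambda+\|u\|^2}\ge\frac h3 .
\end{equation}
In the first case, the numerator is $\lambda\bar u^2d$ and the denominator is at most $3\lambda$. In the second, the numerator is $\lambda\|u\|^2$ and the denominator is at most $3\|u\|^2$.

Under $P^\pm$, let $y\sim N(0,1)$ and $z\sim N(0,\Gamma^\pm)$ be independent, and set $x=(yw+z)/\sqrt2$. Then $P^\pm\in\cP$, $b=w/\sqrt2$, $\|b\|^2=\lambda/2$, and $C^\pm=bb^T+\Gamma^\pm/2$. Define
\[
\tau^\pm=b^T(\lambda I+\Gamma^\pm/2)^{-1}b\in[0,1/2].
\]
Since $\|\Gamma^-\|\le k\le h/3$,
\[
\tau^-\ge\frac{\lambda}{2\lambda+k}\ge\frac12-\frac k{4\lambda}\ge\frac12-\frac h{12\lambda}.
\]
Since $\Gamma^+\succeq uu^T$, the Sherman--Morrison formula and~\eqref{eq:align} give
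\[
\tau^+\le b^T(\lambda I+uu^T/2)^{-1}b=\frac12-\frac{(u^Tw)^2}{2\lambda(2\lambda+\|u\|^2)}\le\frac12-\frac h{6\lambda}.
\]
The same formula shows that $\sigma^\pm:=b^T\theta_{P^\pm}$ equals $\tau^\pm/(1+\tau^\pm)$. This function of $\tau$ has derivative at least $4/9$ on $[0,1/2]$, so $\sigma^--\sigma^+\ge h/(27\lambda)$.

Finally, $C^\pm+\lambda I\succeq bb^T+\lambda I\succeq3bb^T$, so $\cE_{P^\pm}(\theta)\ge3(b^T\theta-\sigma^\pm)^2$. The average of these two bounds is at least $3(\sigma^--\sigma^+)^2/4\ge h^2/(972\lambda^2)$.
\end{proof}

If a method receives the same input under $P^+$ and $P^-$, its output has the same law under both. Its expected excess risk is then at least $(h/\lambda)^2/1000$ under one of them.

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:rifle}:}
The inner feasible set of~\eqref{eq:rifle} is compact and convex, and it contains $(C,b)$. On this set the objective is strongly convex in $\theta$ and affine in $(C',b')$. By the minimax theorem \citep{sion1958}, there is a saddle point $(\tilde\theta,\tilde C,\tilde b)$, and so $(\tilde C+\lambda I)\tilde\theta=\tilde b$.

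The choice $\theta=0$ has objective value zero, and $(C,b)$ is feasible. Hence $L_P(\tilde\theta)\le\E y^2\le1$, which gives $\cE_P(\tilde\theta)\le1$ and $\|\tilde\theta\|\le\lambda^{-1/2}$. Write $\omega=\omega(\cD,\rho)$. Since $(C+\lambda I)\tilde\theta-b=(C-\tilde C)\tilde\theta+\tilde b-b$,
\[
\cE_P(\tilde\theta)\le\frac{\|(C+\lambda I)\tilde\theta-b\|^2}\lambda
\le\frac1\lambda\Big(\frac{\omega d}{\sqrt\lambda}+\rho\sqrt d\Big)^2
=\Big(\frac\omega\gamma+\frac\rho{\sqrt\gamma}\Big)^2 .
\]
The claim follows from $\gamma\le1$. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:product}:}
Define $D_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}E_T$, so that $E_T=\sum_{U\subseteq T}D_U$. Put $\kappa=9^r\zeta$.

We first show that every sum of distinct $D_U$ is close to a projection. Fix a family $\mathcal U$ of subsets of $[r]$ and expand
\[
Z=\sum_{U\in\mathcal U}D_U=\sum_T\alpha_TE_T,\qquad\alpha_T=\sum_{U\in\mathcal U,\,U\supseteq T}(-1)^{|U\setminus T|},\qquad\sum_T|\alpha_T|\le3^r .
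\]
Consider the functions $f_T(W)=\mathbf 1\{W\subseteq T\}$ of $W\subseteq[r]$. They are linearly independent and satisfy $f_Tf_{T'}=f_{T\cap T'}$. Moreover, $\sum_{T\subseteq U}(-1)^{|U\setminus T|}f_T(W)=\mathbf 1\{W=U\}$. Hence $\sum_T\alpha_Tf_T$ is the indicator of $\mathcal U$ and equals its own square. Comparing coefficients gives $\sum_{T,T'}\alpha_T\alpha_{T'}E_{T\cap T'}=Z$, and therefore $\|Z^2-Z\|\le\kappa$. As $Z$ is symmetric, $-\kappa I\preceq Z\preceq(1+\kappa)I$.

Let $C,C'$ be as in the definition of $\omega(\cD,\rho)$, let $M=C-C'$, and let $\circ$ denote the entrywise product. By the Schur product theorem and $0\le C_{ii}\le1$, we have $-\kappa I\preceq C\circ Z\preceq(1+\kappa)I$. The same holds for $C'$. Thus
\begin{equation}\label{eq:schur}
\Big\|M\circ\sum_{U\in\mathcal U}D_U\Big\|\le1+2\kappa\qquad\text{for every family }\mathcal U.
\end{equation}

Exchanging $C$ and $C'$ if necessary, choose a unit vector $v$ with $v^TMv=\|M\|$. Set $\beta_U=v^T(M\circ D_U)v$. Since $D_\emptyset=\one\one^T/d$, we have $\beta_\emptyset=\|M\|/d$. Applying~\eqref{eq:schur} to $\{U:\beta_U>0\}$ and to $\{U:\beta_U<0\}$ gives $\sum_U(\beta_U)_\pm\le1+2\kappa$. For $T\ne\emptyset$, the matrix $E_T$ has nonnegative entries and is supported on pairs $i\sim j$. With $|v|$ the entrywise absolute value,
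\[
\Big|\sum_{U\subseteq T}\beta_U\Big|=|v^T(M\circ E_T)v|\le\rho\,|v|^TE_T|v|\le\rho.
\]
Hence $\beta/(1+2\kappa)$ is feasible for~\eqref{eq:lp}, and $\|M\|/d\le(1+2\kappa)\omega_r(\rho)$. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:group}:}
The partition $\pi_\emptyset$ has one cell, and the refinement property follows from inclusion of subgroups. Let $\Pi_V$ be the orthogonal projection onto the functions on $G_s$ that are invariant under right multiplication by $K_V$. Then $E_T=\Pi_{[r]\setminus T}$. Write $\Pi_a=\Pi_{\{a\}}$, $Q_a=I-\Pi_a$, and $\delta=p^{-1/2}\le1/(2r)$.

\emph{Step 1: two subgroups.} We claim that for $a\ne a'$,
\begin{equation}\label{eq:pair}
\|\Pi_a\Pi_{a'}-\Pi_{a'}\Pi_a\|\le2\delta,\qquad Q_aQ_{a'}+Q_{a'}Q_a\succeq-\delta(Q_a+Q_{a'}).
\end{equation}
Both statements hold for commuting projections. If $a$ and $a'$ are not adjacent modulo $r$, then $X_a$ and $X_{a'}$ commute, and so do $\Pi_a$ and $\Pi_{a'}$.

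If they are adjacent, then $X_a$ and $X_{a'}$ generate the Heisenberg group of order $p^3$, because $r\ge3$ and $s\ge3$. It suffices to check~\eqref{eq:pair} in each complex irreducible representation of this group. In a one-dimensional representation the projections commute. Every other irreducible representation is unitarily equivalent to one on $\mathbb C^{\F_p}$ in which $X_a$ acts by the translations and $X_{a'}$ acts by multiplication with the additive characters. There, $\Pi_a$ projects onto the constant vector and $\Pi_{a'}$ projects onto the coordinate vector at $0$. These unit vectors have inner product $\delta$, so $\|\Pi_a\Pi_{a'}\|=\delta$ and $\|\Pi_a+\Pi_{a'}\|=1+\delta$. The first equality gives the commutator bound. The second gives $Q_a+Q_{a'}\succeq(1-\delta)I$, hence $(Q_a+Q_{a'})^2\succeq(1-\delta)(Q_a+Q_{a'})$. Expanding the square completes the proof of~\eqref{eq:pair}.

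\emph{Step 2: products of projections.} Let $Y=\Pi_{a_1}\cdots\Pi_{a_n}$ with $n\le2r$, and let $V=\{a_1,\dots,a_n\}$. We claim that
\begin{equation}\label{eq:word}
\|Y-\Pi_V\|\le8r^2\delta.
\end{equation}
The operator $H=\sum_{a\in V}Q_a$ is PSD, and its kernel is the range of $\Pi_V$. By~\eqref{eq:pair}, $H^2\succeq(1-r\delta)H\succeq H/2$, so every nonzero eigenvalue of $H$ is at least $1/2$. For $a\in V$, move $Q_a$ to the right in the product $Q_aY$ until it meets a factor $\Pi_a$, where the product vanishes. Each exchange costs at most $2\delta$ in norm, so $\|Q_aY\|\le4r\delta$. Since $\Pi_VY=\Pi_V$,
\[
\|Y-\Pi_V\|=\|(I-\Pi_V)Y\|\le2\|HY\|\le8r^2\delta.
\]
Now let $V,W\subseteq[r]$. Apply~\eqref{eq:word} to a product that lists $V$, to a product that lists $W$, and to their concatenation. All operators involved have norm at most one, so $\|\Pi_V\Pi_W-\Pi_{V\cup W}\|\le24r^2\delta$. Taking complements gives the product property.

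\emph{Step 3: sizes.} The group $K_{[r]\setminus\{r\}}$ is contained in the group of upper unitriangular matrices whose $(i,j)$ entry lies in $\F_p\,t^{j-i}$ for $i<j$. It therefore has at most $p^{r(r-1)/2}$ elements. Each $K_{[r]\setminus\{a\}}$ is conjugate to it by a cyclic permutation matrix, which proves the width bound.

For every $s\ge1$, reduction modulo $t^s$ maps $G_{s+1}$ onto $G_s$. Its kernel consists of matrices $I+t^sA$ with $A\in\F_p^{r\times r}$, so it has at most $p^{r^2}$ elements. Since $G_1$ is trivial, the stated inequalities on $|G_s|$ follow.

Finally, consider the group with the same generators over $\F_p[t]$. For distinct $i,j,l$, the commutator of $I+fe_{i,j}$ and $I+ge_{j,l}$ is $I+fg\,e_{i,l}$. Going around the cycle shows that for each $i\ne l$ the group contains $I+t^ne_{i,l}$ for some $n\ge1$. If every pair has such an element with exponent at least $n_0$, one more commutator through a third index gives every pair an exponent of at least $2n_0$. So this group is infinite. Any finite set of its elements stays distinct modulo $t^s$ for large $s$, and hence $|G_s|\to\infty$. \qed

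\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:ambiguity}:}

\noindent\textbf{(a)} Add singleton datasets until every feature is in exactly $r$ datasets. This changes neither the relation $\sim$ nor the width. Let $A_i$ be the set of indices of the datasets that contain $i$.

The feasible set of~\eqref{eq:lp} is convex and invariant under permutations of $[r]$. Thus there is an optimal solution of the form $\beta_U=\phi(|U|)$, with $\phi(0)=\omega_r(\rho)\ge0$. For a set $U$ of at most $r$ dataset indices, let $\chi_U\in\{0,1\}^d$ be the indicator of $\{i:U\subseteq A_i\}$. Define
\begin{equation}\label{eq:gamma}
\Gamma^\pm=\sum_U\phi(|U|)_\pm\,\chi_U\chi_U^T .
\end{equation}
These matrices are PSD, and $\Gamma^\pm_{ii}=\sum_{U\subseteq A_i}\phi(|U|)_\pm\le1$. If $i\sim j$, then $A_i\cap A_j$ is nonempty, and the constraints of~\eqref{eq:lp} give
\[
|\Gamma^+_{ij}-\Gamma^-_{ij}|=\Big|\sum_{U\subseteq A_i\cap A_j}\phi(|U|)\Big|\le\rho.
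\]
The term $U=\emptyset$ gives $\Gamma^+\succeq\omega_r(\rho)\one\one^T$. Every nonzero term of $\Gamma^-$ has $U\ne\emptyset$ and is supported on one dataset, so $\|\Gamma^-\|\le k$ by Lemma~\ref{lem:local}. Hence $\|\Gamma^+-\Gamma^-\|\ge\omega_r(\rho)d-k$.

\medskip
\noindent\textbf{(b)} By Bertrand's postulate, $p\le(2^r/\xi)^{O(1)}$. If the algorithm returns the single dataset $[d]$, its width is $d<3p^{2r^2}/\xi$. In this case $\omega(\cD,\rho)\le\rho\le\omega_r(\rho)$, because $\beta_\emptyset=\rho$ with all other variables zero is feasible for~\eqref{eq:lp}.

Otherwise $s\ge3$, and the maximality of $s$ gives $|G_s|>\xi d/(3p^{r^2})$. Hence $N\le3p^{r^2}/\xi+1$, and the width is at most $Np^{r(r-1)/2}$. In both cases the width is at most $(2^r/\xi)^{c_1r^2}$.

Replace each cell $A$ in Lemma~\ref{lem:group} by $A\times[N]$. This tensors every $E_T$ with the same rank-one projection. The result is a $\zeta$-product system on $d'=N|G_s|\le(1+\xi/3)d$ features, with $2\cdot9^r\zeta=48\cdot9^rr^2/\sqrt p\le\xi/3$. Given matrices $C,C'$ as in the definition of $\omega(\cD,\rho)$, extend them by zeros to these $d'$ features. Lemma~\ref{lem:product} gives
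\[
\|C-C'\|\le(1+\xi/3)\,\omega_r(\rho)\,d'\le(1+\xi)\,\omega_r(\rho)\,d,
\]
as required. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:lp}:}
Write $B(T)=\sum_{U\subseteq T}\beta_U$. When $\rho=0$, the first constraint says that $B(T)=0$ for $T\ne\emptyset$. By M\"obius inversion, this is equivalent to $\beta_U=(-1)^{|U|}\beta_\emptyset$ for all $U$. The other constraints become $2^{r-1}|\beta_\emptyset|\le1$, so $\omega_r(0)=2^{1-r}$. The function $\omega_r$ is nondecreasing and at most one, and we saw above that $\omega_r(\rho)\ge\rho$.

\emph{Upper bound.} Let $\beta$ be optimal and put $\Lambda=\ln(\omega_r(\rho)/\rho)\in[0,\ell]$. If $\Lambda=0$, there is nothing to prove. If $\Lambda\ge r$, then $\Lambda\le\ell\le\ell^2/r$. So assume that $a=\Lambda/r\in(0,1)$.

The polynomial $g(z)=\sum_U\beta_Uz^{|U|}$ satisfies $|g|\le2$ on the closed unit disc. For $z\in[0,1]$, it is the expectation of $B(T)$ when $T$ contains each element independently with probability $z$. Therefore
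\[
|g(z)|\le\omega_r(\rho)(1-z)^r+\rho\le2\rho\qquad\text{for }z\in[a,1].
\]
The map $z\mapsto\sqrt{(a-z)/(1-az)}$ sends the unit disc slit along $[a,1)$ conformally onto the right half-disc. Hence
\[
\mu(z)=\frac4\pi\operatorname{Re}\arctan\sqrt{\frac{a-z}{1-az}}
\]
is bounded and harmonic on the slit disc. Except at $z=1$, its boundary values are $0$ on the slit and $1$ on the circle. The maximum principle for the subharmonic function $\ln|g|$ gives $\ln|g(0)|\le\ln(2\rho)+\ell\mu(0)$. Since $g(0)=\omega_r(\rho)$ and $\mu(0)\le(4/\pi)\sqrt a$,
\[
\Lambda\le\ln2+\frac{4\ell}\pi\sqrt{\frac\Lambda r}\le\ln2+\frac\Lambda2+\frac{8\ell^2}{\pi^2r}.
\]
Thus $\Lambda\le\ln4+2\ell^2/r$.

\emph{Lower bound.} Let $\ell\le r$ and $J=\lfloor\ell^2/(16r)\rfloor$. It suffices to prove $\omega_r(\rho)\ge\rho e^J$, and we may assume $J\ge1$. Define the entire function
\[
F(z)=\prod_{n=1}^J\Big(1-\frac zn\Big)\prod_{n>J}\Big(1-\frac{Jz}{n^2}\Big).
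\]
It satisfies $F(0)=1$ and $F(1)=\dots=F(J)=0$. For an integer $j>J$, Euler's product for the sine gives
\[
F(j)=\frac{\sin(\pi\sqrt{Jj})}{\pi\sqrt{Jj}}\prod_{n=1}^J\frac{n(j-n)}{Jj-n^2}.
\]
The $n$-th factor lies in $(0,n/J]$, because $J(j-n)\le Jj-n^2$. Using $J!\le e\sqrt J\,(J/e)^J$, we obtain $|F(j)|\le J!/(\pi J\cdot J^J)\le e^{-J}$.

The Taylor coefficients $F_n$ of $F$ alternate in sign, and $1/n\le J/n^2$ for $n\le J$. Hence
\[
\sum_n|F_n|r^n=F(-r)\le\prod_{n\ge1}\Big(1+\frac{Jr}{n^2}\Big)=\frac{\sinh(\pi\sqrt{Jr})}{\pi\sqrt{Jr}}\le e^{\pi\ell/4}.
\]
For $T\subseteq[r]$, the number $|T|^n$ is the sum of $\mathbf 1\{\{a_1,\dots,a_n\}\subseteq T\}$ over the $r^n$ sequences in $[r]^n$. Substituting this in the Taylor series gives $F(|T|)=\sum_{U\subseteq T}\beta'_U$, with $\beta'_\emptyset=1$ and $\sum_U|\beta'_U|\le e^{\pi\ell/4}$. Set $\beta=\rho e^J\beta'$. Then $|B(T)|\le\rho$ for $T\ne\emptyset$. Since $J\le\ell/16$, also $\sum_U|\beta_U|\le\exp(-\ell+\ell/16+\pi\ell/4)\le1$. So $\beta$ is feasible, with value $\rho e^J$.

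For the last assertion, the upper bound shows that $r=\Omega(\ell^2)$ suffices. Conversely, the ratio $\omega_r(\rho)/\rho$ is at least $\exp(\ell^2/(16r)-1)$ when $\ell\le r$, and at least $2^{-r}/\rho\ge(e/2)^\ell$ when $\ell>r$. It therefore diverges along any subsequence with $\ell\to\infty$ and $r=o(\ell^2)$. \qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:box}:}
For (a), apply Lemma~\ref{lem:two} to the matrices~\eqref{eq:gamma}, with $u=\sqrt{\omega_r(\rho)}\,\one$ and $h=\psi\lambda$. The two laws have the same $b$, and their matrices differ by at most $\rho/2$ on every pair $i\sim j$. So one $\rho$-box is valid for both. For (b), Theorems~\ref{thm:ambiguity} and~\ref{thm:lp} give $\omega(\cD,\rho)+\rho\le3\omega_r(\rho)$, and Lemma~\ref{lem:rifle} applies. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:count}:}

\noindent\textbf{(a)} Let $A_i\subseteq[m]$ index the datasets that contain $i$, and let $r_i=|A_i|\ge1$. Put $u_i=2^{(1-r_i)/2}$. For $U\subseteq[m]$, define $v_U(i)=u_i\mathbf 1\{U\subseteq A_i\}$, and set
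\[
\Gamma^+=\sum_{|U|\text{ even}}v_Uv_U^T,\qquad\Gamma^-=\sum_{|U|\text{ odd}}v_Uv_U^T .
\]
If $i\sim j$, both matrices have $(i,j)$ entry $u_iu_j2^{|A_i\cap A_j|-1}$. In particular, their diagonal entries equal one. Also $\Gamma^+\succeq v_\emptyset v_\emptyset^T=uu^T$, and $\|\Gamma^-\|\le k$ by Lemma~\ref{lem:local}.

The mean of the $r_i$ is at most $mk/d\le R-4$, so Jensen's inequality gives $\bar u^2\ge2^{5-R}$. Take
\[
h=2^{5-R}d=32\sqrt\epsilon\,\lambda .
\]
Then $h\le\bar u^2d$. Moreover, $h\le\lambda$ because $\epsilon\le2^{-10}$, and $h\ge3k$ because $k\le2^{-R}d$. The laws $P^\pm$ of Lemma~\ref{lem:two} are centered Gaussian and have the same second moments on each $(x_{S_l},y)$. Their exact marginals therefore coincide. Under one of them, the expected excess risk is at least $1024\epsilon/1000>\epsilon$.

\medskip
\noindent\textbf{(b)} Take the design of Theorem~\ref{thm:ambiguity}(b) with $r=\lceil R\rceil+2$ and $\xi=1$. Its ambiguity at $\rho=0$ is at most $2^{2-r}\le2^{-R}$. Its width is at most $k_0=2^{c_1r^3}$, and the sizes of its datasets sum to at most $rd$. Since $R\ge5$, we can choose $c$ so that $2^{cR^3}\ge(r+1)k_0$.

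Go through the datasets in order and collect them into groups. Close a group as soon as its total size exceeds $k-k_0$, and replace each group by its union. The new design has width at most $k$, and its number of datasets is at most
\[
\frac{rd}{k-k_0}+1\le\frac{(r+1)d}k+1\le\frac{(r+2)d}k\le\frac{(R+5)d}k .
\]
Taking unions only adds observed pairs, so the ambiguity does not increase. By Lemma~\ref{lem:rifle}, the excess risk is at most $4^{-R}/\gamma^2=\epsilon$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:necessary}:}

\noindent\textbf{(a)} Put $u_i=r_i^{-1/2}$, and let $v_l$ equal $u$ on $S_l$ and zero elsewhere. Define
\[
\Gamma^-=\sum_{l=1}^mv_lv_l^T,\qquad\Gamma^+=uu^T+\operatorname{diag}(1-u_i^2).
\]
Both matrices have unit diagonal. Distinct features $i\sim j$ share exactly one dataset, so both have $(i,j)$ entry $u_iu_j$. We have $\Gamma^+\succeq uu^T$, and $\|\Gamma^-\|\le k$ by Lemma~\ref{lem:local}. By Jensen's inequality, $\bar u^2\ge d/\sum_ir_i\ge d/(mk)\ge2^{5-R}$. We conclude as in Theorem~\ref{thm:count}(a), with the same $h$.

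\medskip
\noindent\textbf{(b)} Form an auxiliary design from all singletons and all two-element sets $\{i,j\}$ with $i\sim j$. It has width at most $k$ and the same relation $\sim$, and no two features share more than one of its datasets. The sizes of its datasets sum to $|\{(i,j):i\sim j\}|\le mk^2\le2^{R-5}d$. The construction in (a) thus gives $\bar u^2\ge2^{5-R}$. The resulting Gaussian laws agree in $b$, in $\E y^2$, and on all pairs $i\sim j$. Hence they also have the same exact marginals for the original design, which is therefore insufficient.

\medskip
\noindent\textbf{(c)} Here $b=\sqrt\gamma\,\one$ and $C=\gamma\one\one^T+(1-\gamma)I$. The assumption on $m$ says that $\lambda\ge2k\sqrt m$, so in particular $\lambda\ge2$. Without the PSD constraint, the inner maximum in~\eqref{eq:rifle} is
\[
\Phi(\theta)=\sum_{i\sim j}C_{ij}\theta_i\theta_j+\sum_{i\not\sim j}|\theta_i\theta_j|-2b^T\theta+\lambda\|\theta\|^2,
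\]
where the sums are over ordered pairs. At most $mk^2$ pairs have $i\sim j$, so Cauchy--Schwarz gives $\sum_{i\sim j}|\theta_i\theta_j|\le k\sqrt m\,\|\theta\|^2\le\lambda\|\theta\|^2/2$. As $|C_{ij}|\le1$,
\[
\Phi(\theta)\ge\|\theta\|_1^2-2\sum_{i\sim j}|\theta_i\theta_j|+\lambda\|\theta\|^2-2\sqrt\gamma\,\|\theta\|_1\ge\|\theta\|_1^2-2\sqrt\gamma\,\|\theta\|_1 .
\]
A minimizer has $\Phi(\theta)\le\Phi(0)=0$, and so $\|\theta\|_1\le2\sqrt\gamma$. Therefore $L_P(\theta)\ge1-2b^T\theta\ge1-4\gamma\ge4/5$. On the other hand,
\[
\min L_P=1-b^T(C+\lambda I)^{-1}b=1-\frac\lambda{2\lambda+1-\gamma}\le\frac35 .
\]
The excess risk is thus at least $1/5$. \qed

\end{document}
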